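# Asymptotic Equivalence of Sequential Experiments

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sampling one observation at a time from an unknown smooth density is shown to be asymptotically equivalent to observing a stream of Gaussian white noise. The equivalence holds for all sequential decision problems with bounded loss, without delay, and over an infinite horizon. For Hölder densities on $[0,1]^d$ it holds exactly when the smoothness exceeds $d/2$. As an application, an integral test determines which delays in the arrival of data are harmless.

## INTRODUCTION

Sequential procedures are often derived for Brownian motion with drift and then applied to data that are not Gaussian. We ask whether this can be justified for all sequential problems at once, when the unknown parameter is a whole density.

Greenshtein [7] extended the comparison theory of Blackwell [1] and Le Cam [9] to sequential experiments. One data stream is as good as another in every sequential problem precisely when the second can be simulated from the first without looking ahead. His results concern exact simulation. A corresponding deficiency is studied by Norberg [15]. Li and Liu [12] compare i.i.d. sources with finitely many parameters through expected sample sizes. The Gaussian approximations of sequential experiments known to us, such as those of Le Cam [11] and Hirano and Porter [8], are local in the parameter.

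For a fixed sample size, the global theory begins with Brown and Low [3] and Nussbaum [16]. Nussbaum proved that $n$ observations from a density $f$ on $[0,1]$, bounded below and of smoothness $\alpha>1/2$, are asymptotically equivalent to observing $2\sqrt f$ in white noise. Brown, Carter, Low and Zhang [2] gave explicit maps, and Ray and Schmidt-Hieber [17] found the exact rate for $\alpha\le1$. These maps read the whole sample before producing any output, so they do not transfer stopping rules.

We prove the sequential theorem. Let $X_1,X_2,\dots$ have a density $f$ of smoothness $\alpha>d/2$ on $[0,1]^d$, bounded below. Let $Y_1,Y_2,\dots$ be independent observations of $2\sqrt f$ in white noise. The first $n$ observations arrive together and the rest one by one. Then either stream can be simulated from the other, the $t$-th output being delivered on arrival of the $t$-th input. The error in total variation, for the *entire infinite stream* and uniformly in $f$, is at most
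$$C\,n^{-(2\alpha-d)/(4\alpha+2d)}(\log n)^3 .$$
The smoothness condition cannot be weakened. In the range covered by [17], the rate is that of a single sample of size $n$, apart from the logarithm.

Closeness at each fixed sample size does not imply such a result. We exhibit two experiments in this same model whose Le Cam distance tends to zero uniformly over all stages, while their sequential distance is $1$.

The proof represents one observation by a long chain of small Gaussian steps. Across observations, the $k$-th steps form a Gaussian linear experiment with random design. We convert it to constant design, keeping the unused information in reserve by means of the Gaussian factorization in [7].

Several ideas are borrowed. Embedding all summands in martingales and using the concentration of their instantaneous covariances comes from Eldan, Mikulincer and Zhai [5]. Grama and Neumann [6] used Skorokhod embedding for asymptotic equivalence. The triangular treatment of coarse and fine frequencies follows Reiß [18], and the use of two half samples follows [16]. What is new is to make the conversion nonanticipating without letting its errors accumulate.

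Section 1 gives the formulation. Section 2 treats Gaussian experiments with random design, and Section 3 constructs the chain. The main theorem is proved in Section 4, on a general sample space. Section 5 applies it to Hölder classes, to stopping and allocation rules, and to delayed observations.

## Section 1: Formulation of the Problem

All sample spaces are standard Borel. We write $\|P-Q\|=\sup_A|P(A)-Q(A)|$, and $\mathrm{KL}$ for Kullback–Leibler divergence. Pinsker's inequality says that $\|P-Q\|^2\le \mathrm{KL}(P,Q)/2$. For matrices, $\|\cdot\|$ is the operator norm and $\ge$ is the positive semidefinite order.

**Definition 1:** A *sequential experiment* is a finite or infinite sequence of observations, one for each stage, whose joint law depends on a parameter. A *sequential randomization* produces at each stage a measurable function of the observations so far and of an independent random element with known law.

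**Definition 2:** For sequential experiments $\mathcal E,\mathcal G$ with the same stages and parameters, put
$$\delta_{\rm seq}(\mathcal E,\mathcal G)=\inf\ \sup_\theta\ \|\text{law of the output under }\theta-\text{law of }\mathcal G\text{ under }\theta\|,$$
the infimum being over sequential randomizations of $\mathcal E$. Let $\Delta_{\rm seq}$ be the larger of $\delta_{\rm seq}(\mathcal E,\mathcal G)$ and $\delta_{\rm seq}(\mathcal G,\mathcal E)$.

With one stage these are Le Cam's deficiency and distance. We use three standard facts.

(a) Suppose $\delta_{\rm seq}(\mathcal E,\mathcal G)<\varepsilon$. Any sequential procedure for $\mathcal G$, in the sense of [7, Section 1], can be run on the output. This reproduces the law of its whole sequence of actions within $\varepsilon$. Hence it reproduces the risk within $\varepsilon$ for every loss with values in $[0,1]$.

(b) Errors add when randomizations are composed. Merging consecutive stages in both experiments does not increase $\delta_{\rm seq}$.

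(c) If laws $P,Q$ on a sequence space have successive conditional laws $P_i,Q_i$, then
$$\|P-Q\|\le\sum_iE_Q\|P_i(\cdot\mid\text{past})-Q_i(\cdot\mid\text{past})\|.$$

Let $\mathcal F$ be a class of densities on a probability space $(\mathcal X,\lambda)$. Let $V_0\subset V_1\subset\cdots$ be finite-dimensional spaces of bounded functions, containing the constants. Let $\Pi_j$ be the orthogonal projection of $L^2(\lambda)$ on $V_j$.

**Assumptions:** There are $M\ge1$ and $s>1/2$ such that, for all $f\in\mathcal F$ and $j\ge0$:

(i) $1/M\le f\le M$.

(ii) $\|g\|_\infty^2\le M2^j\|g\|_2^2$ for $g\in V_j$.

(iii) There is a set $\mathcal X_j$ of at most $M2^{Mj}$ points such that $\|g\|_\infty\le M\max_{\mathcal X_j}|g|$ for $g\in V_j$.

(iv) $\|f-\Pi_jf\|_\infty+\|\sqrt f-\Pi_j\sqrt f\|_\infty\le M2^{-js}$.

By (ii), any orthonormal basis $(e_i)$ of $V_j$ satisfies $\sum_i e_i(x)^2\le M2^j$. In particular $\dim V_j\le M2^j$. Hölder classes satisfy the assumptions with $s=\alpha/d$; see Section 5.

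A *white noise with mean* $g\in L^2(\lambda)$ is a Gaussian process $Y(\psi)$, $\psi\in L^2(\lambda)$, with mean $\langle g,\psi\rangle$ and covariance $\langle\psi,\psi'\rangle$. We realize it by its coordinates in an orthonormal basis.

**Definition 3:** Let $X_1,X_2,\dots$ be independent with density $f\in\mathcal F$. Let $Y_1,Y_2,\dots$ be independent white noises with mean $2\sqrt f$. The experiment $\mathcal E_n$ has stages $t=n,n+1,\dots$, and by stage $t$ it has revealed $X_1,\dots,X_t$. The experiment $\mathcal G_n$ is defined in the same way from the $Y_t$.

## Section 2

In this section we convert a Gaussian linear experiment with random design to one with constant design, and back. Constants $C$ in Sections 2 and 3 are absolute.

Let the parameter be $\theta\in\mathbb R^K$. A *score with information* $\Gamma\ge0$ is a vector with law $N(\Gamma\theta,\Gamma)$. The divergence between this law and $N(0,\Gamma)$, in either order, is $\theta^\top\Gamma\theta/2$. If $Z\sim N(O\theta,I)$, then $O^\top Z$ is a score with information $O^\top O$. It is sufficient, so $Z$ can be regenerated from such a score.

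The first lemma is the sufficiency part of [7, Section 5, Example 1]. We need the additional fact that future designs need not be known.

**Lemma 1:** Let $\Gamma_t,\Gamma_t'\ge0$, and suppose $B_t=\sum_{v\le t}(\Gamma_v-\Gamma'_v)\ge0$ for every $t$. Independent scores with informations $\Gamma_t$ can be sequentially randomized into independent scores with informations $\Gamma'_t$. Step $t$ depends measurably on the matrices with indices at most $t$, and on no others.

**Proof:** Suppose that after step $t-1$ we hold a score with information $B_{t-1}$, independent of the outputs so far. Adding the new input gives a score $W$ with information $A=\Gamma_t'+B_t$.

Consider two independent scores with informations $\Gamma_t'$ and $B_t$. Given that their sum is $W$, the first has law
$$N(\Gamma_t'A^+W,\ \Gamma_t'-\Gamma_t'A^+\Gamma_t'),$$
where $A^+$ is the pseudoinverse. This law does not involve $\theta$. Draw the output from it, and keep $W$ minus the output. □

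**Example 1:** Let $K=1$, and let the input informations be bounded and i.i.d. with mean $1$. Up to logarithms, their partial sums fall short of $t$ by at most order $\sqrt t$. A reserve of this size is built by withholding information of order $t^{-1/2}$ at stage $t$. This changes the mean of the $t$-th standardized output by order $\theta t^{-1/2}$, and the squares of these changes have only a logarithmic sum.

In high dimension we must also remove the fluctuations that link coarse and fine coordinates. The next lemma does so at a cost charged to the fine coordinates of $\theta$.

Let $\pi_0,\dots,\pi_J$ be mutually orthogonal projections with sum $I$, and put
$$|\theta|_*^2=\sum_j2^j|\pi_j\theta|^2 .$$

**Lemma 2:** Let $\kappa\ge1$, $0\le\beta\le1$ and $\sigma\in\{-1,1\}$. Let $L\ge1$ satisfy $K,T,2^J\le e^L$. There are measurable matrix functions $c_t$ and $D_t\ge0$ of $(R_1,\dots,R_t)$, $t\le T$, with the following two properties.

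For every sequence of symmetric matrices $R_t$,
$$\sum_{v\le t}\big[\sigma(R_v-I)-c_v-c_v^\top+D_v\big]\ge0,\qquad t\le T. \tag{2.1}$$

Whenever the $R_t\ge0$ are i.i.d. and satisfy
$$\|\pi_jR_t\pi_j\|\le\kappa2^j\ \ (0\le j\le J),\qquad \|ER_t-I\|\le\beta, \tag{2.2}$$
we have, for every $\theta$,
$$E\sum_{t\le T}\big(|c_t\theta|^2+\theta^\top D_t\theta\big)\le CL^2\big(\kappa|\theta|_*^2+T\beta^2|\theta|^2\big). \tag{2.3}$$

**Proof:** *Construction.* Put $F_t=\sigma(R_t-I)$, and write $F^{ij}=\pi_iF\pi_j$ for the blocks of a matrix $F$. For $i\le j$ let
$$\gamma_{ij}=2^{-3(j-i)/4},\qquad n_v^{ij}=\lceil\gamma_{ij}v\rceil .$$
We spread each block $F_v^{ij}$ above the diagonal evenly over $n_v^{ij}$ stages. Define
$$a_t=\sum_{i<j}\ \sum_{v:\ v\le t<v+n_v^{ij}}\frac{F_v^{ij}}{n_v^{ij}},\qquad G_t=\sum_{v\le t}(F_v-a_v-a_v^\top).$$
With an absolute constant $A$ to be chosen, put
$$H_t=A\beta tI+A\sum_j\sqrt{\kappa Lt2^j}\,\pi_j,\qquad D=A\kappa L^2\sum_j2^j\pi_j .$$
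Let $\ell_t$ be the least nonnegative number such that $G_v+H_v+D+\ell_tI\ge0$ for all $v\le t$, and let $\ell_0=0$. Set
$$c_t=a_t-\tfrac12(H_t-H_{t-1}),\qquad D_t=\mathbf 1_{\{t=1\}}D+(\ell_t-\ell_{t-1})I .$$
The sum in (2.1) equals $G_t+H_t+D+\ell_tI$, so (2.1) holds.

*Size of $G_t$.* Assume (2.2). Write $F_t=\bar F+\tilde F_t$ with $\bar F=EF_t$, and split $a_t$ and $G_t$ accordingly.

For $R\ge0$ we have $R\pi_jR\le\|\pi_jR\pi_j\|R$. Also $ER_t\le2I$, and centering decreases second moments. Hence, for $i\le j$,
$$\|\tilde F_t^{ij}\|\le2\kappa2^{(i+j)/2},\quad E\,\tilde F_t^{ij}(\tilde F_t^{ij})^\top\le2\kappa2^j\pi_i,\quad E\,(\tilde F_t^{ij})^\top\tilde F_t^{ij}\le2\kappa2^i\pi_j. \tag{2.4}$$

The block $G_t^{ij}$ is a combination of the $F_v^{ij}$ with deterministic weights in $[0,1]$. At most $\gamma_{ij}t$ weights are nonzero. This is clear for $i=j$, and for $i<j$ a nonzero weight requires $t-v+1<n_v^{ij}\le n_t^{ij}$. Thus $\|\bar G_t^{ij}\|\le\gamma_{ij}t\beta$. The geometric decay of $\gamma_{ij}$ gives $\|\bar G_t\|\le C\beta t$.

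We use the matrix Bernstein inequality [19, Theorem 1.6]. Let $Z_v$ be independent centered $K\times K$ matrices with $\|Z_v\|\le b$. If both $\|\sum EZ_vZ_v^\top\|$ and $\|\sum EZ_v^\top Z_v\|$ are at most $w$, then
$$P\Big(\Big\|\sum Z_v\Big\|\ge x\Big)\le2K\exp\Big(-\frac{x^2}{2w+2bx/3}\Big).$$
For $\tilde G_t^{ij}$, (2.4) allows $w=2\kappa t\,2^{(i+j)/2}2^{-(j-i)/4}$. By a union bound, outside an event of probability at most $e^{-3L}$,
$$\|\tilde G_t^{ij}\|\le C\sqrt{\kappa Lt}\;2^{(i+j)/4}2^{-(j-i)/8}+C\kappa L2^{(i+j)/2}$$
for all $i\le j$ and $t\le T$. Sum a geometric series for the first term, and use Cauchy–Schwarz with $J+1\le3L$ for the second. For every vector $x$ this gives
$$|x^\top\tilde G_tx|\le C\sum_j\big(\sqrt{\kappa Lt2^j}+\kappa L^22^j\big)|\pi_jx|^2 .$$
So for $A$ large enough, $\ell_T=0$ outside the exceptional event. Always $\ell_T\le\max_t\|G_t\|\le(J+1)T\kappa2^J\le\kappa e^{3L}$. Therefore $E\ell_T\le\kappa$, and
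$$E\sum_t\theta^\top D_t\theta\le C\kappa L^2|\theta|_*^2 .$$

*Size of $c_t\theta$.* First,
$$\sum_t|(H_t-H_{t-1})\theta|^2\le CT\beta^2|\theta|^2+C\kappa L|\theta|_*^2\sum_{t\le T}t^{-1},$$
which is within the bound (2.3).

Next, $v\le t<v+n_v^{ij}$ implies $v>t/2$, and so $n_v^{ij}\ge n_t^{ij}/2$. There are at most $n_t^{ij}$ such $v$. Each block of $\bar a_t$ therefore has norm at most $2\beta$, and $\sum_t|\bar a_t\theta|^2\le CTL^2\beta^2|\theta|^2$.

Finally, independence and (2.4) give, for $i<j$,
$$\sum_tE|\tilde a_t^{ij}\theta|^2\le\sum_{v\le T}\frac{2\kappa2^i|\pi_j\theta|^2}{n_v^{ij}}\le4\kappa L\,2^{-(j-i)/4}\,2^j|\pi_j\theta|^2 .$$
By orthogonality in $i$, Minkowski's inequality in $j$, and Young's convolution inequality,
$$\sum_tE|\tilde a_t\theta|^2\le4\kappa L\sum_i\Big(\sum_{j>i}2^{-(j-i)/8}\,2^{j/2}|\pi_j\theta|\Big)^2\le C\kappa L|\theta|_*^2 .$$
This proves (2.3). □

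We now define two sequential randomizations. Each is told a matrix $R_t\ge0$ at stage $t$. Each uses *fillers*, which are centered Gaussian vectors treated as if they were scores.

**Definition 1:** The *forward converter* uses Lemma 2 with $\sigma=1$. At stage $t$ it receives $S_t$ and draws a filler $\zeta_t\sim N(0,D_t+c_t^\top c_t)$. It treats $S_t+\zeta_t$ as a score with information $R_t+D_t+c_t^\top c_t$. By Lemma 1 it extracts a score with information $O_t^\top O_t$, where $O_t=I+c_t$. From this score it regenerates a vector $Z_t$.

The *backward converter* uses $\sigma=-1$. At stage $t$ it receives $Z_t$ and draws a filler $\zeta_t\sim N(0,D_t)$. It treats $(I-c_t)^\top Z_t+\zeta_t$ as a score with information $(I-c_t)^\top(I-c_t)+D_t$. By Lemma 1 it extracts a score $S_t$ with information $R_t$.

In both cases (2.1) implies the hypothesis of Lemma 1. Call the fillers *genuine* if they are replaced by true independent scores with the same covariances. For any fixed sequence $(R_t)$ we obtain:

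**(F)** If the $S_t$ are independent $N(R_t\theta,R_t)$ and the fillers are genuine, the forward outputs are independent $N(\theta+c_t\theta,I)$.

**(B)** If the $Z_t$ are independent $N(\theta-c_t\theta,I)$ and the fillers are genuine, the backward outputs are independent $N(R_t\theta,R_t)$.

## Section 3

In this section one observation is replaced by a chain of Gaussian scores whose informations are, on average, multiples of the identity.

Let $P_0$ be a law on $\mathcal X$. Let $\varphi=(\varphi_1,\dots,\varphi_K)$ be bounded functions, centered and orthonormal in $L^2(P_0)$. Identify $h\in\mathbb R^K$ with the function $h\cdot\varphi$. Suppose that $\kappa_0,L\ge1$ and that $\|h\|_\infty^2\le\kappa_0e^L|h|^2$ for all $h$.

Put $U=\lceil L\rceil$ and $m=NU$, where the integer $N\ge2$ is chosen below. Consider the Wright–Fisher chain: $\mu_0=P_0$, and $\mu_k$ is the empirical measure of $N$ independent draws from $\mu_{k-1}$. At the end draw $X$ from $\mu_m$. Then $X$ has law $P_0$.

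The martingale difference $\xi_k=\mu_k(\varphi)-\mu_{k-1}(\varphi)$ has conditional covariance
$$\Gamma_k=N^{-1}\operatorname{Cov}_{\mu_{k-1}}(\varphi).$$
Each resampling multiplies the expected covariance by $1-1/N$. Hence
$$E\Gamma_k=w_kI,\qquad w_k=N^{-1}(1-1/N)^{k-1},\qquad 1-e^{-L}\le\sum_{k\le m}w_k\le1. \tag{3.1}$$

Zhai [21] proved the following. A normalized sum of $N$ i.i.d. centered vectors in $\mathbb R^K$ of length at most $b$ is within quadratic Wasserstein distance $C\sqrt K\,b(1+\log N)/\sqrt N$ of the Gaussian with the same covariance. Optimal couplings can be selected measurably [20, Corollary 5.22]. So for $N$ large we can draw, together with $\mu_k$, a vector $S_k$ such that, given the past,
$$S_k\sim N(0,\Gamma_k),\qquad E\big(|S_k-\xi_k|^2\mid\text{past}\big)\le e^{-L}/m. \tag{3.2}$$
Fix such an $N$.

Call $\omega=(S_1,\mu_1,\dots,S_m,\mu_m,X)$ a *chain*, and denote its law by $\mathsf P_0$. It can be generated in the order written: draw $S_k$ from $N(0,\Gamma_k)$, and then $\mu_k$ from its conditional law given $(\mu_{k-1},S_k)$.

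**Definition 1:** $\mathsf P_h$ is the law obtained by drawing each $S_k$ from $N(\Gamma_kh,\Gamma_k)$ instead, the other kernels being unchanged. Thus
$$\frac{d\mathsf P_h}{d\mathsf P_0}=\Lambda=e^{S-Q/2},\qquad S=\sum_kh\cdot S_k,\quad Q=\sum_kh^\top\Gamma_kh .$$

**Lemma 1:** Let $e^{-L}\le r\le1/L$ and $\|h\|_\infty\le r$.

(i) For every $k\le m$, $\ \|E_h\Gamma_k/w_k-I\|\le C\kappa_0rL$.

(ii) If $1+u$ is a density with respect to $P_0$ and $\|u\|_\infty\le r$, then
$$\mathrm{KL}\big((1+u(X))\mathsf P_0,\ \mathsf P_h\big)\le C\big(L^2r^4+e^{-L}r^2+\|u-h\|_\infty^2\big).$$

**Proof:** We have $Q\le Ur^2\le2Lr^2$, and $E_0e^{xS-x^2Q/2}=1$ for every real $x$. Consequently
$$\mathsf P_0(|S|>8rL)\le2e^{-16L},\qquad E_0S^4\le CL^2r^4,\qquad E_0\Lambda^2\le e^2. \tag{3.3}$$

(i) Put $R=\Gamma_k/w_k$. Then $R\ge0$, $E_0R=I$, and $\|R\|\le4^U\kappa_0e^L\le4\kappa_0e^{3L}$. We must bound $E_0[R(\Lambda-1)]$.

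On $\{|S|\le8rL\}$ we have $|\Lambda-1|\le CrL$. This event contributes a matrix between $-CrL\,I$ and $CrL\,I$. By Cauchy–Schwarz and (3.3), the complement contributes norm at most $C\kappa_0e^{-5L}\le C\kappa_0r$.

(ii) Write $u$ for $u(X)$, and put $\eta=S-u$. Then
$$\eta=\sum_kh\cdot(S_k-\xi_k)+\big(\mu_m(h)-h(X)\big)+(h-u)(X).$$
The first term is a sum of martingale differences, with second moment at most $e^{-L}r^2$ by (3.2). The second has second moment $(1-1/N)^m|h|^2\le e^{-L}r^2$. Hence
$$E_0\eta^2\le6e^{-L}r^2+3\|u-h\|_\infty^2 .$$

The increments of $S$ are conditionally centered Gaussian. Expanding powers one step at a time gives
$$E_0S=0,\qquad E_0S^2=E_0Q,\qquad E_0S^3=3E_0(SQ).$$
Also $(1+u)\log(1+u)\le u+u^2/2-u^3/6+u^4/3$ for $u\ge-1$. The divergence is therefore
$$E_0\big[(1+u)\big(\log(1+u)-S+Q/2\big)\big]\le\tfrac12E_0\eta^2+\tfrac16E_0(S^3-u^3)-\tfrac12E_0(\eta Q)+\tfrac13E_0u^4 .$$
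Since $S^3-u^3=\eta(S^2+Su+u^2)$, the right side is at most $C\,E_0(\eta^2+S^4+u^4+Q^2)$. Now use (3.3) and the bounds on $Q$ and $\eta$. □

## Section 4

**Convention:** In this section constants may depend on $M$ and $s$. Put
$$r_T=\Big(\frac{\log T}{T}\Big)^{s/(2s+1)},\qquad \rho_T=T^{-(2s-1)/(4s+2)} .$$

**Theorem 1:** Under Assumptions (i)–(iv), for every $n\ge2$,
$$\Delta_{\rm seq}(\mathcal E_n,\mathcal G_n)\le C\rho_n(\log n)^3 .$$

The proof rests on a pilot estimator and a local form of the theorem.

**Lemma 1:** From $T\ge3$ observations of either kind one can compute an estimator $\hat f$, with finitely many values in $\mathcal F$, such that
$$P_f(\|\hat f-f\|_\infty>Cr_T)\le1/T\qquad\text{for every }f\in\mathcal F.$$

**Proof:** Choose $j$ with $2^j\le(T/\log T)^{1/(2s+1)}<2^{j+1}$, and an orthonormal basis $(e_i)$ of $V_j$.

In the density model put $\hat g(x)=T^{-1}\sum_t\sum_ie_i(X_t)e_i(x)$. This is an average of independent terms with mean $\Pi_jf(x)$, absolute value at most $M2^j$, and variance at most $M^22^j$. Bernstein's inequality, a union bound over $\mathcal X_j$, and (iv) give $\|\hat g-f\|_\infty\le Cr_T$ with probability at least $1-1/T$.

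In white noise put $\hat g(x)=(2T)^{-1}\sum_t\sum_iY_t(e_i)e_i(x)$. Gaussian tails give the same conclusion for $\|\hat g-\sqrt f\|_\infty$.

By (i) and (iv), $\mathcal F$ has a finite $r_T$-net in the supremum norm. Take the member of the net nearest to $\hat g$, or in the second case the member whose square root is nearest. By (i), distances between densities and between their square roots are comparable. □

**Theorem 2:** Let $f_0\in\mathcal F$, $T\ge3$ and $A\ge1$. There are sequential randomizations from $(X_1,\dots,X_T)$ to $(Y_1,\dots,Y_T)$ and back, with one observation per stage, whose errors are at most $C_A\rho_T(\log T)^3$ at every $f\in\mathcal F$ with $\|f-f_0\|_\infty\le Ar_T$.

**Proof:** Constants may now depend on $A$ too. We may assume that $T$ is large.

*Step 1: Coordinates.* Let $P_0=f_0\lambda$ and $L=\log(2MT)$, and choose $J$ with $T\le2^J<2T$. Consider the nested subspaces of $L^2(P_0)$
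$$\mathcal V_j=\Big\{g/f_0:\ g\in V_j,\ \int g\,d\lambda=0\Big\}.$$
Their members are centered under $P_0$. By (i) and (ii), with $\kappa_0=M^4$,
$$\|h\|_\infty^2\le\kappa_02^j\|h\|^2_{L^2(P_0)},\qquad h\in\mathcal V_j. \tag{4.1}$$
Take an orthonormal basis $\varphi$ of $\mathcal V_J$, whose dimension is $K\le e^L$, and build the chain of Section 3. Let $\pi_j$ project on $\mathcal V_j\ominus\mathcal V_{j-1}$, where $\mathcal V_{-1}=\{0\}$.

For $f$ as in the statement put
$$u=f/f_0-1,\qquad u_j=\Pi_j(f-f_0)/f_0\in\mathcal V_j,\qquad h=u_J.$$
Then $\|u-u_j\|_\infty\le C2^{-js}$. So $\|u\|_\infty$ and $\|h\|_\infty$ are at most a number $r=Cr_T$ that does not depend on $f$, and $e^{-L}\le r\le1/L$. Moreover $|\pi_jh|\le C\min(r,2^{-js})$. Since $s>1/2$,
$$|h|_*^2\le Cr^{2-1/s}\le CL\rho_T^2,\qquad Tr^4\le CL^2\rho_T^2,\qquad r^2+T\|u-h\|_\infty^2\le CL\rho_T^2. \tag{4.2}$$

We pass through two intermediate experiments, each with $T$ i.i.d. stages. In the first, stage $t$ reveals a chain $\omega_t$ with law $\mathsf P_h$. In the second it reveals an *array* $(Z_{t,k})_{k\le m}$ of independent $N(\sqrt{w_k}\,h,I)$ vectors. None of the randomizations below depends on $f$.

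*Step 2: Observations and chains.* Given $X_t$, draw a chain from the conditional law under $\mathsf P_0$ given $X=X_t$. The result has law $(1+u(X))\mathsf P_0$. In the other direction, read off the last coordinate of the chain. By Lemma 3.1(ii), additivity of divergence and (4.2), both errors are at most $CL^2\rho_T$.

*Step 3: Arrays and white noises.* Let $w=\sum_k w_k$. By sufficiency an array is equivalent to one $N(\sqrt w\,h,I)$ vector. The functions $\varphi_i\sqrt{f_0}$ are orthonormal in $L^2(\lambda)$, so this vector is equivalent to a white noise with mean $(2+\sqrt w\,h)\sqrt{f_0}$.

Since $|2\sqrt{1+u}-2-u|\le u^2$, the $L^2(\lambda)$ distance of this mean from $2\sqrt f$ is at most $r^2+\|u-h\|_\infty+r/T$. Over $T$ stages the error in either direction is at most $CL\rho_T$.

*Step 4: The cost of the converters.* Write $\Gamma_{t,k}$, $S_{t,k}$, $\mu_{t,k}$ for the variables of the $t$-th chain. For each $k$ we run a separate converter in the index $t$, with
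$$R_t=\Gamma_{t,k}/w_k,\qquad \theta=\sqrt{w_k}\,h,\qquad \kappa=\frac{\kappa_0}{Nw_k},\qquad \beta=C\kappa_0rL\le1 .$$
Its scores are $S_{t,k}/\sqrt{w_k}$.

If the chains are independent with law $\mathsf P_h$, then (2.2) holds by (4.1) and Lemma 3.1(i). Sum (2.3) over $k$, recalling that $m/N=U\le2L$. For either sign $\sigma$ we obtain
$$\Xi:=E\sum_{k,t}w_k\big(|c_{t,k}h|^2+h^\top D_{t,k}h\big)\le CL^2\big(L|h|_*^2+TL^2r^4\big)\le CL^6\rho_T^2. \tag{4.3}$$

*Step 5: From chains to arrays.* When $\omega_t$ arrives, advance each of the $m$ forward converters by one stage. This yields $(Z_{t,k})_{k\le m}$, so the randomization is sequential in $t$.

We analyze it in the order of $k$. First make all fillers genuine. The law of the chains is unchanged, so the divergence caused by this replacement is $\Xi/2$.

Let $\mathcal A_k$ be generated by the first $k$ steps of all $T$ chains and by all the randomness of the first $k$ converters. Given $\mathcal A_{k-1}$, the matrices $\Gamma_{1,k},\dots,\Gamma_{T,k}$ are fixed, and $S_{1,k},\dots,S_{T,k}$ are independent scores. By (F), conditionally on $\mathcal A_{k-1}$, the vectors $Z_{1,k},\dots,Z_{T,k}$ are independent with laws
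$$N\big(\sqrt{w_k}(h+c_{t,k}h),\,I\big).$$
The outputs of the earlier converters are $\mathcal A_{k-1}$-measurable. By the chain rule and convexity, the divergence of the whole output from the desired arrays is at most $\Xi/2$. Two applications of Pinsker's inequality bound the total error by $\sqrt\Xi$.

*Step 6: From arrays to chains.* When the $t$-th array arrives, build the $t$-th chain for $k=1,\dots,m$ in turn. At step $k$ the matrices $\Gamma_{1,k},\dots,\Gamma_{t,k}$ are already known. Give $Z_{t,k}$ to the $k$-th backward converter, obtain $S_{t,k}$, and draw $\mu_{t,k}$ from the kernel of Section 3. At the end draw the last coordinate from $\mu_{t,m}$. This is sequential in $t$.

The same computation can be carried out in the order of $k$. Indeed, converter $k$ needs only its own inputs and the states $\mu_{t,k-1}$, $t\le T$.

In that order, define an ideal law as follows. Given everything with second index below $k$, the $Z_{t,k}$ are independent $N(\sqrt{w_k}(h-c_{t,k}h),I)$ and the fillers are genuine. All other kernels are unchanged. By (B) and induction on $k$, under the ideal law the chains are exactly independent with law $\mathsf P_h$.

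The chain rule gives $\mathrm{KL}(\text{ideal},\text{actual})=\Xi/2$. The expectation here is under the ideal law, so (4.3) applies. The error is at most $\sqrt\Xi$.

Composing Steps 2, 5, 3 gives one direction of the theorem, and Steps 3, 6, 2 give the other. □

**Proof of Theorem 1:** The two directions are proved in the same way, so we start from the $X_t$. We may assume that $n$ is large. Put $\varepsilon_T=C\rho_T(\log T)^3$, and note that $1/T\le\rho_T$.

Split the first $n$ observations into parts $X'$ and $X''$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Compute the estimator of Lemma 1 from $X'$, and use it as $f_0$ in Theorem 2 to turn $X''$ into $Y''$. The law of $(X',Y'')$ is within $\varepsilon_n$ of that of independent true samples.

Now compute the estimator from $Y''$, and use it to turn $X'$ into $Y'$. Then $(Y',Y'')$ is within $2\varepsilon_n$ of $n$ true white noises. All of this takes place at the first stage.

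For $T=n,2n,4n,\dots$, compute the estimator from the first $T$ *outputs*. With it as $f_0$, apply Theorem 2 to $X_{T+1},\dots,X_{2T}$, one observation at a time. These inputs are independent of the earlier outputs. Under the law of $\mathcal G_n$, the estimator is within $Cr_T$ of $f$ with probability at least $1-1/T$. By fact (c), the total error is at most
$$2\varepsilon_n+\sum_{i\ge0}\Big(\varepsilon_{2^in}+\frac1{2^in}\Big)\le C\rho_n(\log n)^3 .\qquad\square$$

## Section 5

In this section $\lambda$ is Lebesgue measure on $[0,1]^d$. For fixed $M_0>1$, the class $\mathcal F$ consists of all densities with $f\ge1/M_0$ and $\|f\|_{C^\alpha}\le M_0$. The norm is the sum of the supremum norms of the derivatives of order less than $\alpha$ and the Hölder seminorms, with exponent $\alpha+1-\lceil\alpha\rceil$, of the highest of these. The standard normal distribution function is $\Phi$.

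**Theorem 1:** $\Delta_{\rm seq}(\mathcal E_n,\mathcal G_n)\to0$ if and only if $\alpha>d/2$. In that case
$$\Delta_{\rm seq}(\mathcal E_n,\mathcal G_n)\le Cn^{-(2\alpha-d)/(4\alpha+2d)}(\log n)^3 .$$

**Proof:** Let $V_j$ consist of the functions that are polynomials of degree less than $\alpha$ on each dyadic cube of side $2^{-\lfloor j/d\rfloor}$. Equivalence of norms on polynomials, together with scaling, gives (ii) and (iii). It also shows that the $\Pi_j$ are uniformly bounded in the supremum norm. The functions $f$ and $\sqrt f$ lie in a fixed Hölder ball, so Taylor's formula gives (iv) with $s=\alpha/d$. Theorem 4.1 therefore applies when $\alpha>d/2$.

For $\alpha\le d/2$, equivalence already fails at the first stage. We adapt the argument of Brown and Zhang [4]. Divide the cube into $m$ equal cubes, where $n/m\to\tau>0$. Let $b\ne0$ be smooth and supported inside the unit cube, with $|b|\le1$ and $\int b=0$. Let $b_l$ be its copy, of the same height, on the $l$-th cube. For small fixed $c$, the densities
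$$f_\epsilon=1+a\sum_l\epsilon_lb_l,\qquad a=cm^{-1/2},\quad\epsilon\in\{-1,1\}^m,$$
belong to $\mathcal F$. Give $\epsilon$ the uniform prior. A guess $\hat\epsilon\in\{-1,1\}^m$ wins if $\sum\hat\epsilon_l\epsilon_l>0$.

Given $X_1,\dots,X_n$ the signs are independent. The absolute posterior mean of $\epsilon_l$ is at most $2a$ times the number of observations in its cube. These bounds sum to $2an$. By the Berry–Esseen theorem, every rule wins with probability at most $\Phi(2c\tau)+o(1)$.

From $Y_1,\dots,Y_n$ the signs can be guessed independently, each correctly with probability at least $\Phi(a\|b\|_2\sqrt{n/m})$. This rule wins with probability at least $\Phi(c\|b\|_2\sqrt{2\tau/\pi})-o(1)$. For small $\tau$ the second limit exceeds the first. □

**Remark 1:** For $d=1$, $1/2<\alpha\le1$ and $M_0$ large, the Le Cam distance at the single sample size $n$ is of exact order $n^{-(2\alpha-1)/(4\alpha+2)}$ [17, Theorem 4]. In this range the power of $n$ in Theorem 1 is therefore optimal. We do not know whether a logarithmic factor is needed.

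**Corollary 1:** Let $\alpha>d/2$, and let $p$ populations have unknown densities in $\mathcal F$. A procedure takes $n$ observations from each. It then samples the populations in any adaptive order, acts at any stage, and stops at any time or never. Every such procedure for white noise has a counterpart for densities, and conversely, such that the joint laws of allocations, actions and stopping time differ by at most $p$ times the bound in Theorem 1.

**Proof:** Convert each population's stream separately. Its $t$-th output needs only its first $t$ inputs, so each requested output costs exactly one input from the same population. □

This covers the error probabilities of open-ended tests and the simultaneous coverage of confidence sequences. Unbounded losses, such as an untruncated sampling cost, need a separate integrability argument.

**Delayed Observations.** Let $k(t)$ be integers with $0\le k(t)\le t/2$, such that $k(t)$ and $t-k(t)$ are nondecreasing. In the experiment $\mathcal E_n^k$, only $X_1,\dots,X_{t-k(t)}$ have arrived by stage $t\ge n$. Put
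$$\nu(t)=t^{d/(2\alpha+d)} .$$
The value of additional observations at a fixed sample size was studied by Le Cam [10] and by Low and Zhou [13]. Part (i) below is a statement of that known kind, included for contrast.

**Theorem 2:** Let $\alpha>d/2$, with $\alpha$ not an integer.

(i) If $\nu(t)k(t)^2/t^2\to0$, the Le Cam distance between samples of sizes $t-k(t)$ and $t$ tends to $0$.

(ii) If $\sum_t\nu(t)k(t)^2/t^3<\infty$, then $\Delta_{\rm seq}(\mathcal E_n^k,\mathcal E_n)\to0$.

(iii) If this series diverges, then $\delta_{\rm seq}(\mathcal E_n^k,\mathcal E_n)=1$ for every $n$.

**Proof:** Clearly $\delta_{\rm seq}(\mathcal E_n,\mathcal E_n^k)=0$. Define $\mathcal G_n^k$ by delaying $\mathcal G_n$ in the same way. Theorem 1, with initial sample size $n-k(n)$, gives $\Delta_{\rm seq}(\mathcal E_n^k,\mathcal G_n^k)\to0$. Also $\delta_{\rm seq}(\mathcal E_n^k,\mathcal E_n)$ is nonincreasing in $n$, by fact (b). It is therefore enough to prove all three assertions for white noise. Write $g=2\sqrt f$.

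*Parts (i) and (ii).* Let $a_v\in(0,1]$ satisfy $\sum_{v\le t}a_v\le t-k(t)$ for $t\ge n$. Apply Lemma 2.1 to each coordinate. By stage $t$ it produces independent white noises $W_1,\dots,W_t$ with means $\sqrt{a_v}\,g$. Output
$$Y_v'=W_v+(1-\sqrt{a_v})\,\hat g_v,$$
where $\hat g_v$ is the projection estimator of $g$ computed from $Y'_1,\dots,Y'_{v-1}$, with $2^j$ of order $\nu(v)$, and $\hat g_1=0$.

Given the earlier outputs, $Y_v'$ is a white noise with mean $g+(1-\sqrt{a_v})(\hat g_v-g)$. For true white noises the estimator has squared $L^2$ risk at most $C\nu(v)/v$. Hence the divergence of the true law from the output law is at most
$$C\sum_v(1-a_v)^2\,\nu(v)/v. \tag{5.1}$$

For (i) there is a single stage $t$. Take $1-a_v=k(t)/\lceil t/2\rceil$ on the last $\lceil t/2\rceil$ indices and $a_v=1$ on the others. Then (5.1) is at most $C\nu(t)k(t)^2/t^2$.

For (ii) put $t_i=2^in$. Let $\bar k$ vanish on $[0,\lfloor n/2\rfloor]$, equal $k(t_{i+1})$ at $t_i$ for $i\ge0$, and be linear in between. Then $\bar k(t)\ge k(t)$ for $t\ge n$. Take $1-a_v=\bar k(v)-\bar k(v-1)$.

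Monotonicity of $k$ gives
$$\nu(t)k(t)^2/t^2\le C\sum_{t\le v<2t}\nu(v)k(v)^2/v^3 .$$
Thus $k(t)/t\to0$, and all $a_v$ lie in $(0,1]$ for large $n$. Moreover (5.1) is at most
$$C\sum_{i\ge1}\nu(t_i)k(t_i)^2/t_i^2\le C\sum_{t\ge n}\nu(t)k(t)^2/t^3\longrightarrow0 .$$

*Part (iii).* Take compactly supported orthonormal wavelets with mean zero and more than $\alpha$ derivatives. At each large level $i$, keep $m_i\asymp2^{id}$ wavelets $\psi_{i,l}$ supported in the cube. Put
$$t_i=\lceil2^{i(2\alpha+d)}\rceil,\qquad \tau_i=t_i-k(t_i),\qquad b_i=b\,2^{-i(\alpha+d/2)},$$
where $b>0$ is a small constant. Let $i$ range over a finite set of large levels with $t_i\ge n$. For signs $\epsilon_{i,l}$ define
$$g_\epsilon=\Big(4-\sum_im_ib_i^2\Big)^{1/2}+\sum_{i,l}\epsilon_{i,l}b_i\psi_{i,l}.$$
Since $\alpha$ is not an integer, the wavelet sum has $C^\alpha$ norm at most $Cb$, whatever the number of levels [14, Chapter 6]. Also $\int g_\epsilon^2=4$. Hence $g_\epsilon>0$ and $g_\epsilon^2/4\in\mathcal F$ for small $b$. Give the signs the uniform prior.

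At stage $t_i$, guess $\epsilon_{i,l}$ by the sign of $\sum_{t\le t_i}Y_t(\psi_{i,l})$. Let $N_i$ be the number of correct guesses at level $i$. In $\mathcal G_n$ the $N_i$ are independent binomial $(m_i,p_i)$, where $p_i=\Phi(b_i\sqrt{t_i})$.

Let $N_i^*$ be the corresponding count when only the first $\tau_i$ observations are used. The $N_i^*$ are independent binomial $(m_i,p_i^*)$, where $p_i^*=\Phi(b_i\sqrt{\tau_i})$.

Now compute the $N_i$ from the output of any sequential randomization of $\mathcal G_n^k$. We claim that every nonnegative combination of the $N_i$ is stochastically at most the same combination of the $N_i^*$.

To see this, let $\mathcal W$ be generated by the auxiliary randomness, the input coordinates orthogonal to all the wavelets in use, and the first $\tau_i$ observations of level $i$ for each $i$. Given $\mathcal W$, the pairs consisting of the signs and the remaining observations of level $i$ are independent over $i$. Within a level the signs are conditionally independent, and $N_i^*$ counts the successes of their posterior modes.

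Since $\tau_i$ is nondecreasing, the guesses at level $i$ depend only on $\mathcal W$ and on the levels below $i$. Given these, $N_i$ is stochastically at most a variable with the law of $N_i^*$ given $\mathcal W$. Induction on the levels proves the claim.

Put $y_i=\sqrt{m_i}(p_i-p_i^*)$ and $y^2=\sum y_i^2$. Consider the event
$$\sum_iy_i\,\frac{N_i-m_ip_i}{\sqrt{m_i}}>-\frac{y^2}2 .$$
By Chebyshev's inequality it has probability at least $1-y^{-2}$ in $\mathcal G_n$. By the claim and Chebyshev's inequality it has probability at most $y^{-2}$ for the output. Therefore $\delta_{\rm seq}(\mathcal G_n^k,\mathcal G_n)\ge1-2y^{-2}$.

Finally, $b_i\sqrt{t_i}\asymp1$ and $m_i\asymp\nu(t_i)$. Since $k$ is nondecreasing,
$$y_i^2\ge c\,\nu(t_i)k(t_i)^2/t_i^2\ge c'\sum_{t_{i-1}<t\le t_i}\nu(t)k(t)^2/t^3 .$$
The series diverges, so $y$ can be made arbitrarily large. □

**Example 1:** For large $t$ take $k(t)=\lfloor t/\sqrt{\nu(t)\log t}\rfloor$. By (i), the data available at stage $t$ in $\mathcal E_n^k$ and in $\mathcal E_n$ are asymptotically equivalent, uniformly in $t\ge n$. By (iii), the sequential distance between the two experiments is $1$ for every $n$. Sequential equivalence is thus strictly stronger than equivalence at all fixed sample sizes.
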